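# Nonparametric Quantile Estimation for Smooth Coefficient Autoregressions With Tail Index Between One and Two

Claude

*Autonomous unpublished manuscript*

The smooth coefficient autoregression simulated by Cai and Xu (2008) turns out to have infinite variance. We ask what their local quantile estimators do in such models. We consider interior points in stationary location–scale autoregressions with an iid smoothing variable and tail index $\alpha\in(1,2)$. The local linear estimator of the slopes attains the rate $n^{-2/(2\alpha+1)}$, and its limit minimizes a Poisson functional. The local constant estimator is slower. Suppose that the regressors are symmetric and satisfy a small-ball condition, and that the first derivative of the slopes and a bias constant are nonzero. Then its best rate over nonrandom, polynomially decaying bandwidths is $n^{-r(\alpha)}$, where

$$r(\alpha)=\max\left\{\frac1{\alpha+1},\ \frac{2(\alpha-1)}{\alpha^2+\alpha-1}\right\}.$$

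This is slower than the finite-variance rate $n^{-2/5}$ when $\alpha>3/2$, and it is slowest when $\alpha$ is the golden ratio. We also give a two-point lower bound of the local linear order and prove that, with undersmoothing, a fixed-design bootstrap yields asymptotically exact intervals. All conditions on the model are verified for the simulated example.

KEY WORDS: Bootstrap; Functional coefficients; Infinite variance; Local polynomial fitting; Quantile regression; Stable distribution; Stochastic recurrence equation.

## 1. INTRODUCTION

Smooth coefficient models allow a conditional quantile to be linear in the covariates with coefficients that depend on a smoothing variable. Honda (2004) and Kim (2007) studied them for independent data, and Cai and Xu (2008) for mixing time series. A central finding of the last article is that, at an interior point, the local constant and local linear estimators have the same asymptotic variance and biases of the same order. Both therefore converge at the rate $n^{-2/5}$. That theory requires covariates with more than four moments, and recent minimax work requires bounded covariates (arXiv:2612.46890).

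In an autoregression the analyst is not free to impose such conditions. The coefficient functions determine the moments, and random coefficients can produce power tails from Gaussian innovations (Kesten 1973).

Much is known about heavy tails in neighboring problems. Davis, Knight, and Liu (1992) obtained point process limits for least absolute deviations in linear autoregressions. Davis and Wu (1997) justified a bootstrap with reduced resample size, and Ling (2005) recovered normality by downweighting large regressors. Hall, Peng, and Yao (2002) and Peng and Yao (2004) studied local least absolute deviations with heavy-tailed errors. In none of these problems does a heavy-tailed regressor multiply the error of a local approximation. The closest precedent for that effect is least squares with integrated regressors, where the approximation error enters the stochastic part of the local constant estimator (Sun and Li 2011; Phillips and Wang 2023).

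In this article we consider the model

$$Y_t=a_0(U_t)+\mathbf a(U_t)'\mathbf X_t+e_t,\qquad e_t=\sigma(U_t)\epsilon_t,\tag{1}$$

where $\mathbf X_t=(Y_{t-1},\dots,Y_{t-d})'$, and $\{U_t\}$ and $\{\epsilon_t\}$ are independent iid sequences. The $\tau$th quantile of $\epsilon_t$ is zero, with $0<\tau<1$ fixed. Our interest is in the slopes $\mathbf a=(a_1,\dots,a_d)'$.

The motivation is Example 1 of Cai and Xu (2008), whose slopes are a sine and a cosine. Because their squares sum to one, the series lies very near the boundary of finite variance. We show that it lies beyond that boundary, so the published asymptotic covariance matrix is undefined there. Do the two estimators still share a rate?

They do not. For tail index $\alpha\in(1,2)$, large regressors help the local linear estimator. Under the symmetry and nondegeneracy conditions of Section 4, they harm the local constant estimator when $\alpha>3/2$. Once the bandwidth $h$ is of larger order than $n^{-1/(\alpha+1)}$, the stochastic error of the latter is asymptotically stable and has order

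$$n^{1/\alpha-1}\,h^{(1+\alpha-\alpha^2)/\alpha}.$$

If $\alpha$ is below the golden ratio, then further smoothing *increases* this error. To our knowledge, neither this effect nor a limit theory for these estimators under infinite variance has been reported.

Section 2 describes the estimators and a bootstrap interval. Section 3 treats the simulated example, Section 4 states the asymptotic results, and Section 5 concludes. The Appendix contains the proofs.

## 2. MODELING PROCEDURES

### 2.1 Local Polynomial Quantile Estimate

Fix a point $u_0$, and write $N=nh$, $V_t=(U_t-u_0)/h$, and $K_t=K(V_t)$ for a kernel $K$. Let $\psi_\tau(y)=\tau-I(y<0)$ and $\rho_\tau(y)=y\psi_\tau(y)$. Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree at most $q$. We minimize

$$\sum_{t=1}^nK_t\,\rho_\tau\{Y_t-P_0(V_t)-\mathbf X_t'\mathbf P(V_t)\}\tag{2}$$

over scalar polynomials $P_0$ of degree at most $q$ and $\mathbf P\in\mathcal P$. Any measurable choice of minimizer is allowed. Its values at zero are the estimates $\widehat a_0(u_0)$ and $\widehat{\mathbf a}(u_0)$. The local linear estimator has $q=1$. For the local constant estimator, $q=0$, we write $\widetilde{\mathbf a}(u_0)$.

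### 2.2 Confidence Intervals

Take the residuals from (2) for which $|V_t|<1$. Let $\widehat f$ be their Gaussian kernel density estimate with bandwidth $N^{-1/5}$, translated to have $\tau$th quantile zero. Draw $e_t^*$ independently from $\widehat f$. Keeping every $(U_t,\mathbf X_t)$ fixed, minimize (2) with $e_t^*$ in place of $Y_t$.

If $c_p^*$ denotes the conditional $p$th quantile of the resulting estimate of the $j$th slope, then the interval of level $1-p$ is

$$\big[\widehat a_j(u_0)-c^*_{1-p/2},\ \ \widehat a_j(u_0)-c^*_{p/2}\big].\tag{3}$$

No tail index is estimated, and the resample has full size.

## 3. A SIMULATED EXAMPLE REVISITED

Cai and Xu (2008) generated data from

$$Y_t=\sin(\sqrt2\pi U_t)Y_{t-1}+\cos(\sqrt2\pi U_t)Y_{t-2}+\sigma(U_t)z_t.\tag{4}$$

Here $U_t$ is uniform on $(0,3)$, $z_t$ is standard normal, and $\sigma(u)=3e^{-4(u-1)^2}+2e^{-5(u-2)^2}$. This is model (1) with $a_0=\Phi^{-1}(\tau)\sigma$ and $\epsilon_t=z_t-\Phi^{-1}(\tau)$.

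**Proposition 1.** Model (4) has a stationary solution with tail index $\alpha\in(1.85,2)$. In particular, $EY_t^2=\infty$. Assumptions (C1), (C2), (C4), and (C6) of Section 4 hold at every $u_0\in(0,3)$ and every $\tau$, and the vector $\mathbf B$ in Theorem 2 is nonzero.

The results that follow thus show that, in this example, the best local linear rate is strictly faster than $n^{-2/5}$ and the best local constant rate is strictly slower. The ordering agrees with Table 1 of Cai and Xu. Because $\alpha$ is near 2, the exponents are close, and we do not claim that they explain the size of the differences in that table.

## 4. ASYMPTOTIC RESULTS

Write (1) as $\mathbf X_{t+1}=\mathbf A_t\mathbf X_t+\mathbf D_t$, where $\mathbf A_t$ is the companion matrix with first row $\mathbf a(U_t)'$. Let $f_u$ be the density of $U_t$, and let $F$ and $f$ be the distribution function and density of $\epsilon_t$. Dots denote derivatives in $u$. Functions of $u$ written without an argument are evaluated at $u_0$, and $f_e(y)=f(y/\sigma)/\sigma$.

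*Assumptions:*

- **(C1)** Near $u_0$, the functions $a_0$ and $\mathbf a$ have $\max(q+1,2)$ continuous derivatives, and $\sigma$ and $f_u$ are positive and continuously differentiable.
- **(C2)** The density $f$ is positive and has a bounded continuous derivative and finite Fisher information. The function $|y|f(y)$ is bounded.
- **(C3)** The kernel $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere.
- **(C4)** The process $\{\mathbf X_t\}$ is a causal stationary solution. For some $\alpha\in(1,2)$, $x^\alpha P(\mathbf X_t/x\in\cdot)$ converges as $x\to\infty$, on continuity sets bounded away from zero, to a measure $\nu$ not concentrated on a hyperplane. For each $r\in[1,\alpha)$, $E\|\mathbf A_j\cdots\mathbf A_1\|^r$ decays geometrically in $j$.
- **(C5)** The bandwidth is nonrandom, $nh\to\infty$, and $h=O(n^{-c})$ for some $c>0$.
- **(C6)** We have $\dot{\mathbf a}\ne\mathbf 0$, and $\mathbf X_t$ and $-\mathbf X_t$ have the same law. For some $\kappa\in(2-\alpha,1)$,
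$$P(|\mathbf X_t|>x,\ |\mathbf k'\mathbf X_t|\le\eta x)\le C\eta^\kappa x^{-\alpha}$$
for all $x\ge1$, $\eta>0$, and unit vectors $\mathbf k$.

In polar coordinates, $\nu(d\mathbf x)=r^{-1-\alpha}dr\,S(d\boldsymbol\omega)$ for a finite measure $S$ on the unit sphere. Assumption (C6) is needed only for Theorem 2 and its corollary. Its inequality is automatic when $d=1$.

Let $(v_i,\mathbf x_i,\varepsilon_i)$ be the points of a Poisson process with mean measure $f_u\,dv\,\nu(d\mathbf x)f_e(\varepsilon)d\varepsilon$ on $|v|<1$. Put $\mathbf a_*=\mathbf a^{(q+1)}(u_0)/(q+1)!$. For $\boldsymbol\theta\in\mathcal P$ and $0\le\lambda<\infty$, define

$$Z_\lambda(\boldsymbol\theta)=\lim_{\eta\downarrow0}\sum_{|\mathbf x_i|>\eta}K(v_i)\Big[\rho_\tau\big\{\varepsilon_i-\mathbf x_i'(\boldsymbol\theta(v_i)-\lambda\mathbf a_*v_i^{q+1})\big\}-\rho_\tau(\varepsilon_i)\Big].$$

Also define $\phi(z)=E\{\rho_\tau(\varepsilon_i-z)-\rho_\tau(\varepsilon_i)\}$, $\mathcal N(\boldsymbol\delta)=\int\phi(\mathbf x'\boldsymbol\delta)\nu(d\mathbf x)$, and

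$$Z_\infty(\boldsymbol\theta)=f_u\int K(v)\,\mathcal N\{\boldsymbol\theta(v)-\mathbf a_*v^{q+1}\}\,dv.$$

**Theorem 1.** Suppose that (C1)–(C5) hold and $h^{q+1}N^{1/\alpha}\to\lambda\in[0,\infty]$. Then $Z_\lambda$ has almost surely a unique minimizer $\boldsymbol\theta_\lambda$.

(a) If $\lambda<\infty$, then
$$N^{1/\alpha}\{\widehat{\mathbf a}(u_0)-\mathbf a(u_0)\}\to_d\boldsymbol\theta_\lambda(0).$$
Each coordinate of the limit has a continuous distribution conditionally on $\{(v_i,\mathbf x_i)\}$.

(b) If $\lambda=\infty$, then
$$h^{-(q+1)}\{\widehat{\mathbf a}(u_0)-\mathbf a(u_0)\}\to_p\boldsymbol\theta_\infty(0).$$

With $q=1$ and $h\asymp n^{-1/(2\alpha+1)}$, part (a) gives the rate $n^{-2/(2\alpha+1)}$, which is faster than $n^{-1/2}$ when $\alpha<3/2$.

Part (b) identifies the bias. If $\nu$ is symmetric, then $\mathcal N^{1/\alpha}$ is a norm. Applying a norm-one projection onto the span of $\mathbf a_*$ shows that $\boldsymbol\theta_\infty$ is $\mathbf a_*$ times the best polynomial approximation to $v^{q+1}$ in $L^\alpha(K)$. For $q=1$, the usual constant $\int v^2K(v)dv$ is therefore replaced by the minimizer over $z$ of $\int|v^2-z|^\alpha K(v)dv$. For $q=0$ the limit is zero, and a finer expansion is needed.

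To state it, put $\mu_r=\int|v|^rK(v)dv$ and

$$\chi_0=\frac12\int|y|^{1-\alpha}f(y)dy,\qquad \chi_1=\frac{\alpha-1}2\int_0^\infty\frac{f(y)-f(-y)}{y^\alpha}dy,$$

$$\boldsymbol\Xi(\mathbf k)=\int\boldsymbol\omega\boldsymbol\omega'|\mathbf k'\boldsymbol\omega|^{\alpha-2}S(d\boldsymbol\omega),\qquad \mathbf H=f_u\sigma^{1-\alpha}\chi_0\,\mu_{\alpha-2}\,\boldsymbol\Xi(\dot{\mathbf a}),$$

$$\mathbf B=\frac{\mu_\alpha}{\mu_{\alpha-2}}\left[\frac{\ddot{\mathbf a}}2+\left\{\frac1{\alpha-1}\left(\frac{\dot f_u}{f_u}-\frac{\dot a_0\chi_1}{\sigma\chi_0}\right)-\frac{\dot\sigma}{\sigma}\right\}\dot{\mathbf a}\right].$$

**Theorem 2.** Suppose that (C1)–(C6) hold, $q=0$, and $hN^{1/\alpha}\to\infty$. Then $\mathbf H$ is finite and positive definite, and

$$\widetilde{\mathbf a}(u_0)-\mathbf a(u_0)=h^2\{\mathbf B+o_p(1)\}+h^{2-\alpha}N^{1/\alpha-1}\{\mathbf H^{-1}\mathbf W_n+o_p(1)\}.$$

Here $\mathbf W_n$ converges in distribution to the symmetric $\alpha$-stable vector $\mathbf W$ with

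$$-\log Ee^{i\mathbf w'\mathbf W}=f_u\,\frac{\tau^\alpha+(1-\tau)^\alpha}2\int K^\alpha(v)dv\int(1-\cos\mathbf w'\mathbf x)\,\nu(d\mathbf x).$$

The source of the new rate is the approximation error $hV_t\dot{\mathbf a}'\mathbf X_t$, which dominates the innovation when $|\mathbf X_t|$ is much larger than $1/h$. Such observations still make the score of order $N^{1/\alpha}$. However, they no longer supply curvature of order $N^{2/\alpha}$, and the curvature falls to $Nh^{\alpha-2}$.

**Corollary 1.** Suppose that (C1)–(C4) and (C6) hold and $\mathbf B\ne\mathbf 0$. Let $\varphi=(1+\sqrt5)/2$, and choose

$$h\asymp n^{-1/(\alpha+1)}\ \text{ if }\alpha\le\varphi,\qquad h\asymp n^{-(\alpha-1)/(\alpha^2+\alpha-1)}\ \text{ if }\alpha>\varphi.$$

Then $\widetilde{\mathbf a}(u_0)-\mathbf a(u_0)=O_p(n^{-r(\alpha)})$. No bandwidth satisfying (C5) makes this error $o_p(n^{-r(\alpha)})$.

Table 1 compares the exponents. The local constant exponent is always the smaller, and its minimum is $\varphi^{-2}$.

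*Table 1. Exponents of the convergence rates*

| $\alpha$ | 1.25 | 1.5 | $\varphi$ | 1.8 | $\uparrow2$ |
|---|---|---|---|---|---|
| Local linear, $2/(2\alpha+1)$ | .571 | .500 | .472 | .435 | .400 |
| Local constant, $r(\alpha)$ | .444 | .400 | .382 | .396 | .400 |

The next result, with $q=1$, shows that no estimator improves on the local linear rate uniformly over perturbations that are small in $C^2$.

**Theorem 3.** Assume (C1), (C2), and (C4), and put $h_n=n^{-1/\{1+\alpha(q+1)\}}$. Let $\Upsilon$ be smooth and supported in $[-1,1]$, with $\Upsilon(0)=1$. Form a second model by adding $\iota h_n^{q+1}\Upsilon\{(u-u_0)/h_n\}$ to $a_j(u)$, keeping the law of $\mathbf X_1$ unchanged. If $\iota>0$ is small enough, then for all large $n$ every estimator of $a_j(u_0)$ errs by at least $\iota h_n^{q+1}/2$, with probability at least $1/4$, in one of the two models.

Finally, the unknown quantities in Theorem 1 do not prevent inference.

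**Theorem 4.** Suppose that (C1)–(C5) hold and $nh^{1+\alpha(q+1)}\to0$. Then the coverage probability of (3) tends to $1-p$, and its length is $O_p(N^{-1/\alpha})$.

For the local linear estimator, $h=n^{-1/3}$ meets the bandwidth condition for every $\alpha\in(1,2)$. The design can be held fixed because localization retains, asymptotically, at most one member of each cluster of extremes. The limiting bootstrap distribution is conditional on the Poisson design, a situation studied in general by Cavaliere and Georgiev (2020).

## 5. CONCLUSION

We have derived the limits of local polynomial quantile estimators in smooth coefficient autoregressions with tail index in $(1,2)$, a class containing the simulated example of Cai and Xu (2008). Under the conditions of Corollary 1, the choice between local constant and local linear fitting affects the rate even at interior points. Our upper bounds concern a fixed model and a nonrandom bandwidth. They do not cover data-driven bandwidths, a smoothing variable that is itself a lagged response, or the cases $\alpha\le1$ and $\alpha=2$.

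## APPENDIX: PROOFS OF THEOREMS

Let $\mathcal F_t$ be generated by $\{(U_j,\epsilon_j):j\le t\}$, so that $\mathbf X_t$ is $\mathcal F_{t-1}$-measurable. The *compensator* of a sum is the sum of the conditional means of its terms given $\mathcal F_{t-1}$. Put $b=N^{1/\alpha}$, and let $\mathbf X$ have the stationary law. Since $P(|\mathbf X|>x)\le Cx^{-\alpha}$, for all $y,\eta,M>0$,

$$E[|y\mathbf X|^2;|y\mathbf X|\le\eta]\le Cy^\alpha\eta^{2-\alpha},\qquad E[|y\mathbf X|;|y\mathbf X|>M]\le Cy^\alpha M^{1-\alpha}.\tag{A.1}$$

We use the identity of Knight (1998),

$$\rho_\tau(e-z)-\rho_\tau(e)=-z\psi_\tau(e)+R(e,z),\qquad R(e,z)=\int_0^z\{I(e<w)-I(e<0)\}dw.$$

Here $0\le R\le|z|$, and $ER(e,z)\le Cz^2$ if $e$ has a bounded density.

We also use the convex argmin theorem (Davis et al. 1992; Kato 2009). If finite convex random functions on a Euclidean space converge in finite-dimensional distribution to a finite convex process with an almost surely unique minimizer, then their minimizers converge in distribution. A pointwise approximation by a fixed positive definite quadratic plus a tight linear term likewise gives the corresponding expansion of the minimizer.

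**Lemma A.1.** Assume (C4).

(a) If $|G(\mathbf x)|\le1+|\mathbf x|$ and $|G(\mathbf x)-G(\mathbf y)|\le(1+|\mathbf x|+|\mathbf y|)|\mathbf x-\mathbf y|$, then for $1<r<\alpha$,
$$\Big\|\sum_{t=1}^n\{G(\mathbf X_t)-EG(\mathbf X)\}\Big\|_r\le C_rn^{1/r}.$$

(b) Suppose that $y_n\to0$ and $y_n\ge n^{c-1/\alpha}$ for some $c>0$. If $G$ is $\nu$-almost everywhere continuous and $|G(\mathbf x)|\le C\min(|\mathbf x|,|\mathbf x|^2)$, then
$$n^{-1}y_n^{-\alpha}\sum_{t=1}^nG(y_n\mathbf X_t)\to_p\int G\,d\nu.$$

*Proof.* We use the coupling of Wu (2005). Obtain $\mathbf X_j^*$ from $\mathbf X_j$ by resampling $(U_0,\epsilon_0)$. Then $\mathbf X_j-\mathbf X_j^*=\mathbf A_{j-1}\cdots\mathbf A_1(\mathbf X_1-\mathbf X_1^*)$ decays geometrically in $L^{r'}$ for every $r'<\alpha$.

Choose $\eta\in(0,1)$ with $r(1+\eta)<\alpha$. We have $|G(\mathbf x)-G(\mathbf y)|\le2(1+|\mathbf x|+|\mathbf y|)|\mathbf x-\mathbf y|^\eta$. By Hölder's inequality, $\|G(\mathbf X_j)-G(\mathbf X_j^*)\|_r$ decays geometrically. This quantity bounds the $L^r$ norm of the martingale difference
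$$E\{G(\mathbf X_t)|\mathcal F_{t-j}\}-E\{G(\mathbf X_t)|\mathcal F_{t-j-1}\}.$$
Apply the inequality of von Bahr and Esseen (1965) to the sum over $t$, and then sum over $j$. This proves (a).

For (b), first let $G$ be Lipschitz with compact support away from zero. The mean converges by (C4). Part (a), applied to a multiple of $G(y_n\cdot)/y_n$, bounds the fluctuation by $O_p(y_n^{1-\alpha}n^{1/r-1})$. This tends to zero for $r$ near $\alpha$. The general case follows by sandwiching on annuli and using (A.1). ∎

By (C5), part (b) applies to every null sequence $y_n\ge1/b$.

**Lemma A.2.** Under (C1)–(C5), the point process of $(V_t,\mathbf X_t/b,e_t)$, $|V_t|<1$, converges in distribution on each region $|\mathbf x|>\eta$ to the Poisson process of Section 4.

*Proof.* We follow the conditioning method of Durrett and Resnick (1978). Let $G\ge0$ be bounded and continuous and vanish for small $|\mathbf x|$. Let $G_t$ be its value at the $t$th point, with $G_t=0$ outside the window. Put $p_t=E(1-e^{-G_t}|\mathcal F_{t-1})$.

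Then $p_t\le Ch$. Replacing $f_u(U_t)$ and $\sigma(U_t)$ by their values at $u_0$ changes each nonzero $p_t$ by $o(h)$. Since $h=b^\alpha/n$, Lemma A.1(b) shows that $\sum p_t$ converges in probability to the integral $\ell$ of $1-e^{-G}$ against the Poisson mean measure. Hence $\prod(1-p_t)\to_pe^{-\ell}$.

The process $\prod_{t\le j}e^{-G_t}/(1-p_t)$ is a martingale with mean one. Stop it before $\sum p_t$ exceeds $\ell+1$. This makes it bounded, and the stopping occurs with probability tending to zero. Thus $E\exp(-\sum G_t)\to e^{-\ell}$. ∎

**Lemma A.3.** For $\lambda<\infty$, $Z_\lambda$ is almost surely finite and has a unique minimizer. Conditionally on $\{(v_i,\mathbf x_i)\}$, no coordinate of $\boldsymbol\theta_\lambda(0)$ has an atom.

*Proof.* Write $z_i(\boldsymbol\theta)=\mathbf x_i'\{\boldsymbol\theta(v_i)-\lambda\mathbf a_*v_i^{q+1}\}$. Almost surely $\sum|\mathbf x_i|^2<\infty$. Given the design, the linear series in Knight's identity therefore converges, and the series of terms $R$ has finite mean. Convexity extends convergence from a countable dense set to every $\boldsymbol\theta$.

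Fix $\boldsymbol\vartheta_0\ne\mathbf 0$ in $\mathcal P$. There is a set of $(v,\mathbf x)$ of positive measure, conical in $\mathbf x$, on which $K(v)\ge c$ and $\mathbf x'\boldsymbol\vartheta(v)$ has constant sign and modulus at least $c|\mathbf x|$, for all $\boldsymbol\vartheta$ near $\boldsymbol\vartheta_0$. Because $\alpha>1$, the integral of $|\mathbf x|I(|\mathbf x|\le1)$ over this set is infinite. This has two consequences.

First, $\sum K(v_i)|\mathbf x_i'\boldsymbol\vartheta(v_i)|$ diverges when taken over points for which $\varepsilon_i$ and $\mathbf x_i'\boldsymbol\vartheta(v_i)$ have the same sign. By Fatou's lemma, $Z_\lambda(w\boldsymbol\vartheta)/w\to\infty$ as $w\to\infty$.

Second, take small balls about any two distinct polynomials. On a set as above with $|\mathbf x_i|\le1$, the error $\varepsilon_i$ separates the images of the two balls under $z_i$ with conditional probability at least $c|\mathbf x_i|$. Almost surely some error does so, and $Z_\lambda$ has a kink on every segment joining the balls.

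Countably many neighborhoods suffice in both arguments. Thus $Z_\lambda$ is almost surely coercive and strictly convex.

Replacing each $\varepsilon_i$ by $\varepsilon_i+\mathbf x_i'\boldsymbol\vartheta(v_i)$ translates the minimizer by $\boldsymbol\vartheta$. An iid sequence with a positive density and finite Fisher information has a law equivalent to each of its square-summable translates (Shepp 1965). The conditional law of each coordinate of $\boldsymbol\theta_\lambda(0)$ is therefore equivalent to all of its translates. One atom would imply uncountably many. ∎

### Proof of Theorem 1

Set $s=1/b$ in case (a) and $s=h^{q+1}$ in case (b), and put $m=Ns^\alpha$. Thus $m=1$ in (a) and $m\to\infty$ in (b). Write $P_0$ and $\mathbf P$ as the Taylor polynomials of $a_0(u_0+hv)$ and $\mathbf a(u_0+hv)$ plus $s^{\alpha/2}\gamma(v)$ and $s\boldsymbol\theta(v)$. The residual is $e_t-z_{0t}-z_{1t}$, where

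$$z_{0t}=s^{\alpha/2}\{\gamma(V_t)+o(1)\},\qquad z_{1t}=s\mathbf X_t'\{\boldsymbol\theta(V_t)-\lambda'\mathbf a_*V_t^{q+1}+o(1)\}.$$

Here $\lambda'=\lambda$ in (a) and $\lambda'=1$ in (b). The $o(1)$ terms are uniformly small functions of $V_t$.

The second difference
$$\rho_\tau(e-z_0-z_1)-\rho_\tau(e-z_0)-\rho_\tau(e-z_1)+\rho_\tau(e)$$
has constant sign in $e$ and integral $z_0z_1$. Its weighted sum therefore has $L^1$ norm $O(Ns^{1+\alpha/2})=o(m)$. Up to a constant, (2) equals $Z_{0n}(\gamma)+Z_{1n}(\boldsymbol\theta)+o_p(m)$, where
$$Z_{ln}=\sum_tK_t\{\rho_\tau(e_t-z_{lt})-\rho_\tau(e_t)\},\qquad l=0,1.$$

The first part involves only iid variables. Knight's identity and a mean and variance calculation give

$$m^{-1}Z_{0n}(\gamma)=-(mN)^{-1/2}\sum_tK_t\psi_\tau(e_t)\gamma(V_t)+\tfrac12f_uf_e(0)\int K\gamma^2+o_p(1),\tag{A.2}$$

and the linear term is tight.

In case (a), consider the terms of $Z_{1n}$ with $|\mathbf X_t|\le\eta b$. By (A.1), their linear part is a martingale with variance $O(\eta^{2-\alpha})$, and their $R$ part has mean $O(\eta^{2-\alpha})$. Lemma A.2 applies to the other terms. Letting $\eta\downarrow0$ gives finite-dimensional convergence to $Z_\lambda$.

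Along subsequences, $Z_{0n}$ and $Z_{1n}$ converge jointly. The limit is a sum of functions of separate arguments, each with a unique minimizer. The argmin theorem and Lemma A.3 prove (a). They also show that the minimizing $\gamma$ is $O_p(1)$.

In case (b), the terms with $|s\mathbf X_t|>M$ and their compensator have $L^1$ norm $O(mM^{1-\alpha})$. The remaining terms differ from their compensator by $O_p(m^{1/2})$ for fixed $M$. Hence $Z_{1n}$ differs from its compensator by $o_p(m)$.

Since $|\phi'(z)|\le C\min(1,|z|)$, the $o(1)$ terms and the variation of $f_u$ and $\sigma$ change the $t$th conditional mean by $o(h)\min(|s\mathbf X_t|,|s\mathbf X_t|^2)$. Lemma A.1(b) now gives $m^{-1}Z_{1n}\to_pZ_\infty$. The function $\mathcal N$ is strictly convex, positively homogeneous of degree $\alpha$, and positive away from zero. Thus $Z_\infty$ has a unique minimizer, and (b) follows. ∎

For Theorem 2, define $\mathbf G(c,\boldsymbol\delta)=E[\mathbf X\{\tau-F(c-\boldsymbol\delta'\mathbf X)\}]$. By symmetry,
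$$\mathbf G(c,\boldsymbol\delta)=\tfrac12E[\mathbf X\{F(c+\boldsymbol\delta'\mathbf X)-F(c-\boldsymbol\delta'\mathbf X)\}],$$
which is odd in $\boldsymbol\delta$.

**Lemma A.4.** Assume (C2), (C4), and (C6). For $|c|\le1$, $x\ge1$, and $\boldsymbol\delta\ne\mathbf 0$,

$$E[|\mathbf X|^2f(c-\boldsymbol\delta'\mathbf X);|\mathbf X|>x]\le Cx^{2-\alpha-\kappa}|\boldsymbol\delta|^{-\kappa}.\tag{A.3}$$

As $y\downarrow0$, $c\to0$, and $\mathbf k\to\mathbf k_0\ne\mathbf 0$, the following limits hold, with $\mathbf G$ and its derivatives evaluated at $(c,y\mathbf k)$:

$$y^{1-\alpha}\mathbf G\to\frac{\chi_0\boldsymbol\Xi(\mathbf k_0)\mathbf k_0}{\alpha-1},\qquad y^{1-\alpha}\partial_c\mathbf G\to\frac{\chi_1\boldsymbol\Xi(\mathbf k_0)\mathbf k_0}{\alpha-1},\qquad y^{2-\alpha}\partial_{\boldsymbol\delta}\mathbf G\to\chi_0\boldsymbol\Xi(\mathbf k_0).$$

The matrix $\boldsymbol\Xi(\mathbf k_0)$ is finite and positive definite.

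*Proof.* We have $f(c-z)\le C/(1+|z|)$. By (C6),
$$E[(1+|\boldsymbol\delta'\mathbf X|)^{-1};|\mathbf X|>x]=\int_0^\infty\frac{P(|\mathbf X|>x,|\boldsymbol\delta'\mathbf X|\le z)}{(1+z)^2}dz\le Cx^{-\alpha}(x|\boldsymbol\delta|)^{-\kappa}.$$
Summing over dyadic shells proves (A.3). This bound and Fubini's theorem show that, for $\boldsymbol\delta\ne\mathbf 0$, the derivative $\partial_{\boldsymbol\delta}\mathbf G=E[\mathbf X\mathbf X'f(c-\boldsymbol\delta'\mathbf X)]$ exists and is continuous.

The symmetrized integrands of $\mathbf G$ and $\partial_c\mathbf G$ are bounded by $C|\mathbf X|\min(1,|\boldsymbol\delta||\mathbf X|)$. Thus (A.1) and (A.3) permit replacing the law of $y\mathbf X$ by $y^\alpha\nu$ in all three limits. Integrating in polar coordinates, with $S$ symmetric, gives the stated values. For the first limit we also use
$$\int_0^\infty\{F(r)-F(-r)\}r^{-\alpha}dr=2\chi_0/(\alpha-1).$$
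Finiteness follows from (A.3), and positive definiteness from (C4). ∎

### Proof of Theorem 2

Put $\Delta_0(z)=a_0(u_0+z)-a_0(u_0)$ and $\boldsymbol\Delta(z)=\mathbf a(u_0+z)-\mathbf a(u_0)$. Define
$$\xi_t=e_t+\Delta_0(hV_t)+\mathbf X_t'\boldsymbol\Delta(hV_t)-\gamma_n,$$
where $\gamma_n$ is the unique constant for which $EK_t\psi_\tau(\xi_t)=0$. Since $f>0$, we have $\gamma_n\to0$. Set

$$s=h^2+h^{2-\alpha}N^{1/\alpha-1},\qquad g=h^{\alpha/2-1}s,\qquad L=Ng^2=Nh^{\alpha-2}s^2.$$

Because $Nh^\alpha\to\infty$, we have $s/h\to0$, $g\to0$, $s/g\to0$, and $L\to\infty$.

Write the intercept as $a_0+\gamma_n+g\gamma$ and the slopes as $\mathbf a+s\boldsymbol\theta$. With $z_t=g\gamma+s\boldsymbol\theta'\mathbf X_t$, the objective is, up to a constant,

$$-g\gamma\sum K_t\psi_\tau(\xi_t)-s\boldsymbol\theta'\sum K_t\mathbf X_t\psi_\tau(\xi_t)+\sum K_tR(\xi_t,z_t).\tag{A.4}$$

*Step 1: The intercept score.* Its martingale part is $O_p(N^{1/2})$. Its conditional means are centered functions of $\mathbf X_t$, bounded by $Ch$ and with Lipschitz constant $Ch^2$. Subtracting their value at the origin and applying Lemma A.1(a), we see that the compensator is $O_p(h^2n^{1/r})$. For $r$ near $\alpha$, (C5) gives $hn^{1/r}=o(b)$. Moreover,
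$$Ng\ge h^{1-\alpha/2}b=N^{1/2}(Nh^\alpha)^{1/\alpha-1/2}.$$
Both parts are therefore $o_p(Ng)$, and the first term of (A.4) is $o_p(L)$.

*Step 2: The mean of the slope score.* Define
$$c(z)=\frac{\gamma_n-\Delta_0(z)}{\sigma(u_0+z)},\qquad \mathbf k(z)=\frac{\boldsymbol\Delta(z)}{z\,\sigma(u_0+z)}.$$
These functions are continuously differentiable near zero, with
$$\dot c(0)\to-\dot a_0/\sigma,\qquad \mathbf k(0)=\dot{\mathbf a}/\sigma,\qquad \dot{\mathbf k}(0)=\ddot{\mathbf a}/(2\sigma)-\dot\sigma\dot{\mathbf a}/\sigma^2.$$
Put $\boldsymbol\Psi_y(z)=f_u(u_0+z)\mathbf G\{c(z),y\mathbf k(z)\}$. Oddness of $\mathbf G$ gives
$$EK_t\mathbf X_t\psi_\tau(\xi_t)=h\int_0^1K(v)\{\boldsymbol\Psi_{hv}(hv)-\boldsymbol\Psi_{hv}(-hv)\}dv.$$
By the chain rule and Lemma A.4, uniformly for $0<y\le h$ and $|z|\le y$,
$$\partial_z\boldsymbol\Psi_y(z)=y^{\alpha-1}\{\mathbf H\mathbf B/\mu_\alpha+o(1)\}.$$
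Consequently the slope score has mean $Nh^\alpha\{\mathbf H\mathbf B+o(1)\}$.

*Step 3: Its fluctuation.* Let $\mathbf W_n$ be the centered slope score divided by $b$. The conditional mean of a term, as a function of $\mathbf X_t$, is $Ch$ times a function covered by Lemma A.1(a). The centered compensator is thus $O_p(hn^{1/r})=o_p(b)$.

In the martingale part of $\mathbf W_n$, the terms with $|\mathbf X_t|\le\eta b$ have variance $O(\eta^{2-\alpha})$. For the other terms, write $\mathbf x=\mathbf X_t/b$. Since $hb\to\infty$,
$$\xi_t/(hb)=V_t\dot{\mathbf a}'\mathbf x+o(1)(1+|\mathbf x|+|e_t|).$$
On $|\mathbf x|>\eta$, the mean measure of $(V_t,\mathbf x,e_t)$, weighted by $|\mathbf x|$, converges weakly to a finite measure. By (C6), that measure does not charge $\{v\dot{\mathbf a}'\mathbf x=0\}$. We may therefore replace $\psi_\tau(\xi_t)$ by $\psi_\tau(V_t\dot{\mathbf a}'\mathbf X_t)$, with an $o(1)$ error in $L^1$.

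By Lemma A.1(b), the compensator of these terms tends to $f_u(\tau-\frac12)\int_{|\mathbf x|>\eta}\mathbf x\,d\nu=\mathbf 0$. By Lemma A.2, their sum converges to
$$\sum_{|\mathbf x_i|>\eta}K(v_i)\mathbf x_i\psi_\tau(v_i\dot{\mathbf a}'\mathbf x_i).$$
At the pair $\pm v$, the factor $\psi_\tau$ takes the values $\tau$ and $\tau-1$ once each. The Poisson characteristic functional and the symmetry and homogeneity of $\nu$ now give $\mathbf W_n\to_d\mathbf W$ on letting $\eta\downarrow0$.

*Step 4: The remainder.* We claim that

$$L^{-1}\sum K_tR(\xi_t,z_t)\to_p\tfrac12f_uf_e(0)\gamma^2+\tfrac12\boldsymbol\theta'\mathbf H\boldsymbol\theta.\tag{A.5}$$

Given $(U_t,\mathbf X_t)$, the mean of $R(\xi_t,z_t)$ is
$$\frac{z_t^2}{\sigma(U_t)}\int_0^1(1-w)\,f\Big\{c(hV_t)+\frac{wg\gamma}{\sigma(U_t)}-\boldsymbol\delta'\mathbf X_t\Big\}dw,\qquad \boldsymbol\delta=\frac{\boldsymbol\Delta(hV_t)-ws\boldsymbol\theta}{\sigma(U_t)}.$$
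The component of $\boldsymbol\Delta(hv)$ along $\dot{\mathbf a}$ has $v$-derivative at least a positive constant times $h$. Since $\kappa<1$, it follows that $\int_{-1}^1|\boldsymbol\delta|^{-\kappa}dv\le Ch^{-\kappa}$ uniformly in $w$. By (A.3), the terms with $|h\mathbf X_t|>M$ have total mean at most $L\{CM^{2-\alpha-\kappa}+o(1)\}$.

For fixed $M$, the other terms are nonnegative, uniformly $o(1)$, and of total mean $O(L)$. They therefore differ from their compensator by $o_p(L)$. That compensator equals
$$\frac{hf_u}2\sum_{|h\mathbf X_t|\le M}z_t^2\Big\{\int K(v)f_e(-hv\dot{\mathbf a}'\mathbf X_t)dv+o(1)\Big\}.$$
Expand $z_t^2$ and divide by $L$. The $\gamma^2$ term tends to $\frac12f_uf_e(0)\gamma^2$ by bounded convergence. The cross term is $O_p(s/g)$. By Lemma A.1(b), the last term tends to
$$\frac{f_u}2\int_{|\mathbf x|\le M}(\boldsymbol\theta'\mathbf x)^2\int K(v)f_e(-v\dot{\mathbf a}'\mathbf x)\,dv\,\nu(d\mathbf x).$$
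Polar integration shows that this increases to $\frac12\boldsymbol\theta'\mathbf H\boldsymbol\theta$ as $M\to\infty$. This proves (A.5).

After division by $L$, the convex function (A.4) is thus the quadratic in (A.5), minus
$$s^{-1}\boldsymbol\theta'\{h^2\mathbf H\mathbf B+h^{2-\alpha}N^{1/\alpha-1}\mathbf W_n\},$$
plus $o_p(1)$. The convex argmin theorem completes the proof. ∎

### Proof of Corollary 1

Pass to a subsequence on which $hb$ converges in $[0,\infty]$. If the limit is finite, Theorem 1(a) shows that the error has exact order $1/b$. This is at least a constant times $n^{-1/(\alpha+1)}$, and it has that order when $h\asymp n^{-1/(\alpha+1)}$.

If the limit is infinite, pass to a further subsequence on which $h^2/s\to w$. The error divided by $s$ converges to $w\mathbf B+(1-w)\mathbf H^{-1}\mathbf W$, which is almost surely nonzero. Its exact order is therefore
$$s=h^2+n^{1/\alpha-1}h^{(1+\alpha-\alpha^2)/\alpha}.$$
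For $\alpha\le\varphi$, the second term is nondecreasing in $h$ and equals $n^{-1/(\alpha+1)}$ at $h=n^{-1/(\alpha+1)}$. For $\alpha>\varphi$, it is decreasing, and the two terms balance at the stated bandwidth, for which $hb\to\infty$. Finally, the second expression in $r(\alpha)$ exceeds the first exactly when $\alpha>\varphi$. ∎

### Proof of Theorem 3

Given $\mathbf X_t$ and $U_t$, the two laws of $Y_t$ differ by the shift $\delta_t=\iota h_n^{q+1}\Upsilon\{(U_t-u_0)/h_n\}X_{tj}$. Finite Fisher information bounds their squared Hellinger distance by $C\min(1,\delta_t^2)$. By (A.1), the expected sum of these distances under the original model is at most
$$Cnh_n(\iota h_n^{q+1})^\alpha=C\iota^\alpha.$$
For two processes with the same initial law, the total variation distance is at most a universal constant times the square root of this expected sum (Jacod and Shiryaev 2003, sec. V.4). It is therefore at most $1/2$ for small $\iota$. The two targets differ by $\iota h_n^{q+1}$, and the testing inequality gives the result. ∎

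### Proof of Theorem 4

We first show that $\widehat f\to_pf_e$ uniformly. Given the $U_t$, the errors in the window are independent, and their densities converge uniformly to $f_e$. Their empirical distribution function is uniformly within $O_p(N^{-1/2})$ of its conditional mean. Integration by parts shows that their kernel density estimate is uniformly consistent.

By the proof of Theorem 1(a), the residuals differ from the errors by $O_p(1)(N^{-1/2}+|\mathbf X_t|/b)$. The average difference is $O_p(N^{-1/2})$, so the density estimate changes by $O_p(N^{-1/10})$. The translation used to define $\widehat f$ is $o_p(1)$ because $f_e>0$.

Now generate $l$ conditionally independent bootstrap samples by applying the quantile function of $\widehat f$ to independent uniforms. We repeat the proof of Theorem 1(a) for these samples.

- The bounds for the cross term and for $|\mathbf X_t|\le\eta b$ use only a bounded error density with $\tau$th quantile zero. They hold conditionally on the data, with design sums controlled by (A.1).
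- Expansion (A.2) holds because $\widehat f\to_pf_e$ uniformly.
- There are $O_p(1)$ observations in the window with $|\mathbf X_t|>\eta b$. Their bootstrap errors are within $o_p(1)$ of independent draws from $f_e$.

Thus the original and bootstrap slope objectives converge jointly to $l+1$ versions of $Z_0$ with a common Poisson design and independent errors.

Let $T_n=b\{\widehat a_j(u_0)-a_j(u_0)\}$, and let $F_n^*$ be the conditional distribution function of its bootstrap counterpart. By the argmin theorem, $T_n$ and the $l$ bootstrap statistics converge jointly. Their limits are exchangeable and, by Lemma A.3, have no ties. Hence
$$E\{F_n^*(T_n)^l\}\to1/(l+1)\qquad\text{for every }l.$$
It follows that $F_n^*(T_n)$ is asymptotically uniform. Absence of ties also gives $F_n^*(T_n)-F_n^*(T_n-)\to_p0$. This proves the coverage statement, and tightness of the bootstrap statistic gives the length. ∎

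### Proof of Proposition 1

*The tail index.* The angle $\Theta=\sqrt2\pi U_t$ is uniform on $(0,T)$, where $T=3\sqrt2\pi$. Direct integration gives, to five decimals,
$$E\sin\Theta=.02076,\quad E\cos\Theta=.05181,\quad E\sin\Theta\cos\Theta=.01789,\quad E\cos^2\Theta=.51874.$$
Define $Q(\mathbf x)=p_1x_1^2+2p_2x_1x_2+x_2^2$, with
$$p_1=\frac1{E\cos^2\Theta}\approx1.9278,\qquad p_2=\frac{p_1E\sin\Theta\cos\Theta}{1-E\cos\Theta}\approx.0364.$$
Then $1.89x_1^2+.96x_2^2\le Q(\mathbf x)\le1.97|\mathbf x|^2$. Since $\mathbf A\mathbf x=(x_1\sin\Theta+x_2\cos\Theta,\ x_1)'$, expansion gives the exact identity

$$EQ(\mathbf A\mathbf x)=Q(\mathbf x)+p_3x_1^2,\qquad p_3=2p_2E\sin\Theta\in(0,.0016).\tag{A.6}$$

Let $\Lambda(r)=\lim_j(E\|\mathbf A_j\cdots\mathbf A_1\|^r)^{1/j}$, a log-convex function. One application of (A.6) gives $\Lambda(2)\le1.001$. Two applications add a positive definite form to $Q$, so $\Lambda(2)>1$.

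Put $w=Q(\mathbf A\mathbf x)/Q(\mathbf x)$. Since $Q(\mathbf A\mathbf x)\le3.01x_1^2+1.97x_2^2$, we have $w\le2.1$ and $(1+\sqrt w)^2\le6$. As a trigonometric polynomial in $\Theta$, $w$ has a second harmonic of amplitude $p_1|\mathbf x|^2/\{2Q(\mathbf x)\}\ge.48$. Parseval's identity on $[0,4\pi]$ gives
$$E(w-1)^2\ge(4\pi/T)(.48)^2/2\ge.108.$$
Therefore
$$E\sqrt w=\tfrac12\{1+Ew-E(\sqrt w-1)^2\}\le\tfrac12(2.001-.018)<.992.$$
Thus $\Lambda(1)\le.992$, and log-convexity yields $\Lambda(1.85)<1$. There is a root $\alpha\in(1.85,2)$ of $\Lambda(\alpha)=1$, with $\Lambda(r)<1$ for $0<r<\alpha$. In particular, the Lyapunov exponent is negative and a causal stationary solution exists.

*Regular variation.* We use Theorem C of Guivarc'h and Le Page (2016). Given a negative Lyapunov exponent and such a root, it yields a nonzero limit $\nu$ as in (C4) under the following conditions.

1. The matrices are almost surely invertible and preserve no finite union of nonzero proper subspaces.
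2. Their semigroup contains a matrix with a simple dominant eigenvalue.
3. The affine maps have no common fixed point.
4. For some $\eta>0$, $E\{\|\mathbf A\|^\alpha\max(\|\mathbf A\|,\|\mathbf A^{-1}\|)^\eta+|\mathbf D|^{\alpha+\eta}\}<\infty$.

Here $\det\mathbf A=-\cos\Theta$, and every direction has infinitely many images after two steps, which gives condition 1. The matrix at $\Theta=\pi/4$ gives condition 2. Gaussian noise gives condition 3. Condition 4 holds because $\mathbf A$ is bounded and $\|\mathbf A^{-1}\|\le C/|\cos\Theta|$.

*The small-ball condition.* The law of $(\Theta\bmod2\pi,\ \sigma(U_t)z_t)$ is bounded by a constant times that of an independent pair $(\Theta^*,\zeta)$, with $\Theta^*$ uniform and $\zeta$ centered normal. For upper bounds we may thus write the next state as
$$\mathbf X^+=(|\mathbf X|\sin\Theta^*+\zeta,\ X_1)'.$$
If $|\mathbf X^+|>x$, then $|\mathbf X|>x/3$ or $|\zeta|>x/3$. In the first case, use $\sup_cP(|\sin\Theta^*-c|\le\eta)\le C\eta^{1/2}$. In the second, use the normal density of $\zeta$. By stationarity, for $k_1\ne0$ and $x>0$,

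$$P(|\mathbf X|>x,\ |\mathbf k'\mathbf X|\le\eta x)\le C(\eta/|k_1|)^{1/2}x^{-\alpha}.\tag{A.7}$$

Next, $X_2^+=X_1$ has a bounded density and is independent of $\zeta$. The same split, with (A.7) for $\mathbf k=(1,0)'$, gives
$$P(|\mathbf X|>x,\ |X_2|\le\eta x)\le C\eta^{1/2}x^{-\alpha}.$$

Let $\eta\le1/4$. If $|k_1|\ge\eta^{1/2}$, then (A.7) gives the bound $C\eta^{1/4}x^{-\alpha}$. Otherwise, on a shell $y<|\mathbf X|\le2y$ with $y\ge x$, the inequality $|\mathbf k'\mathbf X|\le\eta x$ implies $|X_2|\le6\eta^{1/2}y$. Summing over dyadic shells gives the same bound. The inequality in (C6) therefore holds with $\kappa=1/4>2-\alpha$. It also shows that $\nu$ charges no hyperplane.

Finally, $\mathbf X$ is symmetric because it is linear in the $z_t$ given the $U_t$. The vectors $\dot{\mathbf a}$ and $\ddot{\mathbf a}$ are nonzero and orthogonal, so $\mathbf B\ne\mathbf 0$. Assumptions (C1) and (C2) are immediate. ∎
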